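# On the Price of the Discount Factor in Offline and Online Reinforcement Learning with Linear $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear MDPs, the discount factor $\gamma$ costs only a polynomial in the effective horizon $H=1/(1-\gamma)$. This paper determines its cost in reinforcement learning (RL) when the only assumption is that $Q^*$ is linear in $d$ known features. We identify two effects.

The *horizon effect* occurs only offline. Even with the best possible dataset, offline RL has sample complexity $\Theta(H)^{d/2}$, up to polynomial factors. In contrast, we give an online algorithm that finds an $\varepsilon$-optimal policy from $8^d\,\mathrm{poly}(d,H,1/\varepsilon)$ samples, for arbitrary stochastic dynamics and any number of actions. It matches the known $e^{\Omega(d)}$ lower bound, so the online complexity of linear $Q^*$ is $2^{\Theta(d)}$ at long horizons.

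The *dimension effect* occurs under every form of access. A small discount factor replaces $d$ in the exponent by $\gamma^2d$, up to a factor $\log(2/\gamma)$, and polynomially many samples suffice exactly when $\gamma=O(1/\sqrt d)$. The lower bound holds even for deterministic MDPs with a constant action gap and a generative model.

## 1 Introduction

Lowering the discount factor often improves offline RL. Hu et al. (2022) study this in linear MDPs and report that the gain is largest on small or poorly covering datasets. In a linear MDP, however, every Bellman backup can be represented, and the horizon enters the sample complexity polynomially both offline and online. Such a model leaves little room for the discount factor to matter more in one setting than in the other.

The most basic assumption of value-based RL is much weaker: the features represent $Q^*$, and nothing else is promised. Exponential lower bounds are known under this assumption, but matching upper bounds and the dependence on $\gamma$ have been missing. We therefore ask:

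> *If only $Q^*$ is linear, how many samples does a given discount factor cost, and how much of that cost comes from being offline?*

Table 1 summarizes the answer.

| Access | $\gamma\le 1/2$ | $\gamma\ge 1/2$ |
|---|---|---|
| Offline, best dataset | $\exp(\tilde\Theta(\gamma^2d))$ | $\Theta(H)^{d/2}$ |
| Online or generative model | $\exp(\tilde\Theta(\gamma^2d))$ | $2^{\Theta(d)}$ |

*Table 1. Worst-case sample complexity, up to factors $\mathrm{poly}(d,H,1/\varepsilon)$. Here $\tilde\Theta$ hides one factor $\log(2/\gamma)$.*

The main result is the online upper bound (Theorem 3.2). Trying the greedy policies of a net of parameters costs $(H/\varepsilon)^{O(d)}$ samples. To our knowledge, no bound of the form $f(d)\,\mathrm{poly}(H,1/\varepsilon)$ was known for any function $f$, even with a generative model. Our algorithm explores with policies that are greedy for a random *difference* of two candidate value functions.

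Offline, we show that the sample complexity is the size of the largest $d$-dimensional code with coherence $\gamma$, up to polynomial factors and a small change in $\gamma$ (Theorem 3.5). Theorems 3.6 and 3.7 establish the dimension effect.

### 1.1 Related Works

**Role of Discount Factor.** Petrik and Scherrer (2008), Jiang et al. (2015) and Amit et al. (2020) treat a lower discount as a regularizer, and Hu et al. (2022) carry this view to offline RL. Chen et al. (2021) identify $d\gamma^2>1$ as a hard regime for off-policy evaluation under covariance coverage. We find a threshold of the same order for control, including for interactive learners.

**Linear Realizability with Interaction.** Weisz et al. (2021) prove that planning with linear $Q^*$ needs $e^{\Omega(d)}$ queries in discounted MDPs. At fixed horizon $n$, they prove the lower bound $\min\{e^{\Omega(d)},\Omega(2^n)\}$ and an upper bound that grows like $d^{n+1}$. Y. Wang et al. (2021) and Weisz et al. (2022) give lower bounds with a constant gap (online) and with polynomially many actions, respectively.

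At fixed horizon, polynomial bounds are known for deterministic systems (Wen and Van Roy, 2017) and for a generative model with a gap (Du et al., 2020). Theorem 3.6 shows that neither has a discounted counterpart. Its construction adapts the nearly orthogonal features of Du et al. (2020), Lattimore et al. (2020) and Weisz et al. (2021).

**Linear Realizability Offline.** R. Wang et al. (2021) and Amortila et al. (2020) show that covariance coverage is insufficient. Zanette (2021) proves an $H^{\Omega(d)}$ lower bound for every data distribution, and Johnson et al. (2024) study several batches. Our offline lower bound uses the mechanism of Zanette and of Amortila et al., with a general code in place of the sphere. The new part is the matching upper bound. Liu et al. (2026) give related hardness results for general classes under partial coverage.

**Techniques.** Convex Bellman inequalities are the basis of approximate linear programming (de Farias and Van Roy, 2003). Sampling from a difference body comes from the illumination problem (Naszódi, 2009). Elimination by average Bellman error is due to Jiang et al. (2017). Our offline estimator combines the sup-norm contraction argument of Tsitsiklis and Van Roy (1996) with tests on level sets, in the spirit of Xie and Jiang (2021). We bound code sizes with tensor powers (Alon, 2009; Barvinok, 2014) and an argument of Bronshtein and Ivanov (1975); see also Naszódi et al. (2020).

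## 2 Preliminaries

An MDP has a countable state space, a finite action space, a transition kernel $P$, an initial distribution $\mu_0$, possibly random rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a stationary policy $\pi$, let $\mathrm{SubOpt}(\pi)=\mathbb E_{s\sim\mu_0}[V^*(s)-V^\pi(s)]$.

The learner knows $\gamma$ and a bounded feature map $\phi$. Passing to their span, we assume that the features span $\mathbb R^d$. Write
$$Q_\theta(s,a)=\phi(s,a)^\top\theta,\qquad V_\theta(s)=\max_aQ_\theta(s,a),\qquad \|\theta\|=\sup_{s,a}|Q_\theta(s,a)|.$$
Let $\pi_\theta$ be greedy for $Q_\theta$, with a fixed tie-breaking rule. The temporal difference (TD) error of $\theta$ on a transition $(s,a,r,s')$ is $\delta_\theta=Q_\theta(s,a)-r-\gamma V_\theta(s')$.

**Definition 2.1 (Linear $Q^*$).** An MDP is *realizable* if $Q^*=Q_{\theta^*}$ for some $\theta^*\in\mathbb R^d$.

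In that case $\|\theta^*\|\le H$, and $\delta_{\theta^*}$ has mean zero given $(s,a)$. The map $\theta\mapsto V_\theta(s)$ is convex and $1$-Lipschitz, and $V_{\theta+v}\le V_\theta+V_v$. We use the performance difference identity and its standard companion:
$$\mathrm{SubOpt}(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big),\tag{1}$$
$$V^*(s)-Q^*(s,\pi_\theta(s))\le V_{\theta^*-\theta}(s)+V_{\theta-\theta^*}(s).\tag{2}$$

We compare three forms of access.

- An **offline** learner commits in advance to a list of state-action pairs and receives an independent transition from each entry.
- An **online** learner runs episodes from $\mu_0$ and may end them at any time.
- A learner with a **generative model** may also query arbitrary pairs adaptively.

Let $N_{\rm off}$, $N_{\rm on}$ and $N_{\rm gen}$ be the corresponding sample complexities. Each is the least $N$ such that, for every feature map of dimension at most $d$, some learner uses at most $N$ transitions and achieves $\mathrm{SubOpt}\le\varepsilon$ with probability $2/3$ on every realizable MDP. Thus $N_{\rm gen}\le\min\{N_{\rm on},N_{\rm off}\}$. We count samples and not computation. Upper bounds are stated for $\varepsilon\le1$, and $C$ denotes an absolute constant that may change between statements.

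**Definition 2.2 (Code).** A *code of coherence* $\kappa\in(0,1)$ is a family $(x_i,y_i)_{i\le M}$ in $\mathbb R^d\times\mathbb R^d$ with $x_i^\top y_i=1$ and $|x_i^\top y_j|\le\kappa$ for $i\ne j$. Let $M(d,\kappa)$ be the largest possible size.

**Definition 2.3 (Peak Count).** For a dataset $\mathcal D$ with pairs $(s_i,a_i)_{i\le N}$, let
$$n_\kappa(\mathcal D)=\min_{v\ne0}\#\{i:|Q_v(s_i,a_i)|\ge\kappa\|v\|\}.$$

### 2.1 Online and Offline Algorithms

Let $\nu$ be a distribution over state-action pairs, with mean feature $x_\nu$, and let $v\in\mathbb R^d$. Draw $(s_0,a_0)\sim\nu$, then follow $\pi_v$, and define
$$G_{\nu,v}(\theta)=\mathbb E\sum_{t<T}\gamma^t\,\delta_\theta(s_t,a_t,r_t,s_{t+1}).$$
This function and its sample averages are concave in $\theta$. Algorithm 1 uses them to cut a convex set $K$ of candidates. Appendix A specifies the probe and the parameters $T,\tau,J,R$.

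**Algorithm 1: Random Difference Cutting (online)**

Set $K=\{\theta:\|\theta\|\le2H\}$ and repeat the following for at most $J$ phases.

1. Probe $K$. Either return a policy, or obtain a distribution $\nu$ that can be sampled online and for which $x_\nu^\top\theta$ varies over $K$.
2. Estimate $x_\nu$ by $\hat x$. Choose $b$ so that $L=\{\theta\in K:\hat x^\top\theta\le b\}$ has half the volume of $K$.
3. For $j=1,\dots,R$, draw $v_j$ uniformly from $K-K$, estimate $G_{\nu,v_j}$ by $\hat G_j$, and set $C_j=\{\theta\in K:\hat G_j(\theta)\ge-2\tau\}$.
4. If $\mathrm{vol}(L\cap\bigcap_jC_j)\le\mathrm{vol}(K)/4$, set $K\leftarrow\bigcap_jC_j$. Otherwise set $K\leftarrow\{\theta\in K:\hat x^\top\theta\le b+10\tau\}$.

**Algorithm 2: Halfspace TD Testing (offline)**

1. Let $\mathcal H$ be the family of nonempty sets $\{i:Q_v(s_i,a_i)\ge t\}$, where $v\in\mathbb R^d$ and $t\in\mathbb R$.
2. Let $\hat\theta$ minimize $\mathcal L(\theta)=\max_{E\in\mathcal H}|E|^{-1/2}\big|\sum_{i\in E}\delta_\theta(s_i,a_i,r_i,s_i')\big|$ over $\|\theta\|\le H$.
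3. Return $\pi_{\hat\theta}$.

## 3 Theoretical Analysis

We first treat long horizons, where offline and online learning separate. We then treat small discount factors, where they behave alike.

### 3.1 Horizon Effect

Running the greedy policy of a candidate can refute that candidate while revealing little about the others. Running the greedy policy of its *error* refutes it by a convex constraint.

**Lemma 3.1.** *For all $\nu$ and $v$, we have $G_{\nu,v}(\theta^*)=0$ and*
$$G_{\nu,v}(\theta^*-v)\le-x_\nu^\top v+\gamma^T\|v\|.$$

*Proof.* The first claim is the Bellman equation. Since $V_{\theta^*}\le V_{\theta^*-v}+V_v$, the $t$-th transition satisfies
$$\delta_{\theta^*-v}\le\delta_{\theta^*}-Q_v(s_t,a_t)+\gamma V_v(s_{t+1}).$$
Under $\pi_v$ we have $V_v(s_{t+1})=Q_v(s_{t+1},a_{t+1})$, so the discounted sum of the last two terms telescopes. ∎

The learner does not know the error of any particular candidate. But a uniformly random $v\in K-K$ is exactly the error of *some* candidate in $K$ with probability at least $4^{-d}$. If that candidate underestimates the value at $\nu$, Lemma 3.1 refutes it. Convexity then removes a $2^{-O(d)}$ fraction of the volume on average. No step approximates a direction to precision $1/H$, which is why $H$ stays out of the exponential factor.

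**Theorem 3.2.** *For every $\gamma\in(0,1)$ and every realizable MDP, Algorithm 1 returns a policy with $\mathrm{SubOpt}\le\varepsilon$ with probability at least $1-\xi$. It uses at most*
$$8^d\cdot\frac{d^4H^7}{\varepsilon^2}\cdot\mathrm{polylog}\Big(\frac{2dH}{\varepsilon\xi}\Big)$$
*online transitions.*

*Proof.* See Appendix B.1. ∎

The theorem also covers a fixed horizon $n$ with $q_h^*=\phi_h^\top\theta^*$ for $0\le h<n$. Take $\gamma=n/(n+1)$, multiply the rewards and features of stage $h$ by $\gamma^{n-h}$, and add an absorbing state with zero reward and features. The resulting MDP is realizable, and every policy's initial value is multiplied by $\gamma^n\ge1/e$. Hence the lower bound of Weisz et al. (2021) has the correct order in the exponent whenever $n\ge d$.

An offline learner cannot adapt its tests to $K$. What it needs is data near the peak of every possible error function.

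**Lemma 3.3.** *Let $\zeta=\log(2(N+1)^{d+1}/\xi)$. With probability at least $1-\xi$, simultaneously for all $\kappa>\gamma$, Algorithm 2 satisfies*
$$\mathrm{SubOpt}(\pi_{\hat\theta})\le\frac{8H^2}{\kappa-\gamma}\sqrt{\frac{\zeta}{n_\kappa(\mathcal D)}}.$$

*Proof.* See Appendix B.2. ∎

The level $\gamma$ in this condition cannot be lowered.

**Lemma 3.4** (after Amortila et al., 2020, and Zanette, 2021)**.** *Let $\|v\|=1$, and suppose two states $s^\pm$ satisfy $Q_v(s^\pm,\cdot)\equiv\pm1$. There are two MDPs, indexed by $\sigma=\pm1$, in which $Q^\pi=\sigma HQ_v$ for every policy $\pi$. They have the same transitions, and the same rewards wherever $|Q_v|\le\gamma$.*

*Proof.* Let $u(s,a)$ be $Q_v(s,a)/\gamma$ clipped to $[-1,1]$. Move to $s^\pm$ with probability $(1\pm u)/2$ and pay $\sigma H(Q_v-\gamma u)$. This reward lies in $[-1,1]$ and vanishes where $|Q_v|\le\gamma$. The states $s^\pm$ are absorbing and have value $\pm\sigma H$. Hence $Q^\pi=\sigma H(Q_v-\gamma u)+\gamma\sigma Hu=\sigma HQ_v$. ∎

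These two lemmas reduce offline RL to a question about codes.

**Theorem 3.5.** *For $\varepsilon\le1$ and $0<\eta\le(1-\gamma)/2$,*
$$\tfrac13M(d,\gamma)\le N_{\rm off}\le\mathrm{poly}(d,H,1/\varepsilon,1/\eta)\cdot M(d,\gamma+\eta).$$
*In particular,*
$$\tfrac13(H/2)^{(d-1)/2}\le N_{\rm off}\le\mathrm{poly}(d,H,1/\varepsilon)\cdot(CH)^{d/2}.$$
*The lower bounds hold for every $\varepsilon<H$, with two actions and with every $Q^\pi$ linear.*

*Proof.* See Appendix B.3. ∎

Lemma 3.3 also gives a counterpart of the trade-off of Hu et al. (2022). Suppose performance is measured with $\gamma_e>\gamma$, and the features realize $Q^*$ at the guidance discount $\gamma$. Let $H_e=1/(1-\gamma_e)$. The two values of any policy differ by at most $H_e-H$, so
$$\mathrm{SubOpt}(\pi_{\hat\theta};\gamma_e)\le\inf_{\kappa>\gamma}\frac{8H^2}{\kappa-\gamma}\sqrt{\frac{\zeta}{n_\kappa(\mathcal D)}}+2(H_e-H).$$
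The first term is finite only below the *critical discount* $\sup\{\kappa:n_\kappa(\mathcal D)>0\}$, which can only rise as data are added. This is consistent with their observation that larger datasets favor larger discounts. If the features realize $Q^*$ only at $\gamma_e$, then Theorem 3.5 applies with $\gamma_e$ to every algorithm, whatever guidance discount it uses.

### 3.2 Dimension Effect

At a fixed horizon, backward induction starts from a last stage where values are rewards. A discounted MDP has no last stage, and this matters even when $\gamma$ is small.

**Theorem 3.6.** *For every $\gamma\in(0,1)$ and $\varepsilon<H/12$,*
$$N_{\rm gen}\ge\tfrac23M(d,\gamma/4)-1\ge\tfrac23e^{\gamma^2(d-1)/32}-1.$$
*The hard MDPs have $M(d,\gamma/4)$ actions and deterministic rewards and transitions. At every state the optimal action is unique and has gap at least $1/4$.*

*Proof.* See Appendix B.4. ∎

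Thus $\gamma=0.01$ already requires exponentially many samples in $d$, although any constant fixed horizon requires only polynomially many with a generative model. The next theorem shows that $\gamma^2d$ is the correct exponent up to a logarithm.

**Theorem 3.7.** *For every $\gamma\in(0,1)$,*
$$N_{\rm on}\le\mathrm{poly}(d,H,1/\varepsilon)\cdot(2/\gamma)^{C\gamma^2d}.$$
*The same bound holds for $N_{\rm off}$ when $\gamma\le1/2$.*

*Proof.* See Appendix B.5. ∎

The boundary of polynomial learnability has no logarithmic gap.

**Corollary 3.8.** *Fix $\varepsilon\le1/12$ and let $\gamma$ depend on $d$. Each of $N_{\rm off}$, $N_{\rm on}$ and $N_{\rm gen}$ is polynomially bounded in $d$ if and only if $\gamma=O(1/\sqrt d)$.*

*Proof.* If $\gamma\sqrt d$ is bounded, Theorem 3.7 gives $d^{O(1)}$. Otherwise, Theorem 3.6 and Lemma B.4(b) give the lower bound $\frac23(\sqrt d/2)^{\gamma\sqrt d/8}-1$, which is not polynomially bounded. ∎

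## 4 Conclusion

Under linear realizability alone, a small discount factor shrinks the effective dimension to about $\gamma^2d$, however the data are collected. A discount factor close to one costs $\Theta(H)^{d/2}$ samples offline, while online the horizon costs only a polynomial factor.

Three questions remain. (i) Is the factor $\log(2/\gamma)$ needed for fixed small $\gamma$ as $d\to\infty$? By Theorems 3.5 and 3.6, this amounts to determining the order of $\log M(d,\kappa)$, the problem of Alon (2009), which to our knowledge is open. (ii) What is the best base in Theorem 3.2? (iii) Does a bound $2^{O(d)}\mathrm{poly}(n,1/\varepsilon)$ hold at horizon $n$ when each stage has its own parameter?

## A Algorithm Details

### A.1 Estimates and the Probe

Let $\alpha=\varepsilon/(8H)$. Given a tolerance $\tau\le\alpha$, let $T=\lceil H\log(4H^2/\tau)\rceil$, so that $4H^2\gamma^T\le\tau$.

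Every estimate is an average, over fresh independent episodes, of one of four functions of $\theta$: $V_\theta(s)$, $Q_\theta(s,a)$, $\delta_\theta$ or $\sum_{t<T}\gamma^t\delta_\theta$. Call an estimate *accurate* if it is within $\tau$ of its mean for all $\|\theta\|\le4H$. By Lemma B.1, it is accurate with conditional probability at least $1-\xi'$ when it uses
$$n_{\rm est}=\big\lceil CH^4\tau^{-2}\big(d\log(2H/\tau)+\log(2/\xi')\big)\big\rceil$$
episodes.

The **probe** takes a nonempty compact set $K\subseteq\{\|\theta\|\le2H\}$ and proceeds as follows.

1. Pick any $\bar\theta\in K$. Let $\lambda$ be the law of $s_t$ under $\pi_{\bar\theta}$, where $t\in\{0,\dots,T-1\}$ has probability proportional to $\gamma^t$.
2. Estimate $v\mapsto\mathbb E_\lambda V_v$. Let $W$ be the maximum of the estimate over $K-K$, attained at $v_0$.
3. If $W\le\alpha$, return $\pi_{\bar\theta}$. Otherwise output $(\nu,v_0,W)$, where $\nu$ is the law of $(s,\pi_{v_0}(s))$ for $s\sim\lambda$.

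Suppose $\theta^*\in K$ and the estimate is accurate. If the probe returns a policy, then (1) and (2) give
$$\mathrm{SubOpt}(\pi_{\bar\theta})\le2H(\alpha+\tau)+2H^2\gamma^T\le5H\alpha<\varepsilon.\tag{3}$$
Otherwise its output satisfies
$$v_0\in K-K,\qquad\alpha<W\le4H,\qquad x_\nu^\top v_0\ge W-\tau.\tag{4}$$

### A.2 Parameters of Algorithm 1

Set
$$\tau=\frac{\alpha}{80d},\quad J=\Big\lceil\frac{d\log(4H^2/\tau)}{\log(4/3)}\Big\rceil+1,\quad R=\Big\lceil16\cdot8^d\log\frac{4J}{\xi}\Big\rceil,\quad\xi'=\frac{\xi}{2J(R+2)}.$$
If a step is undefined or the phases run out, return any policy.

## B Additional Lemmas and Missing Proofs

### B.1 Proof of Theorem 3.2

The set $K$ is always compact and convex. Let $B^*=\{\theta:\|\theta-\theta^*\|\le\tau/(2H)\}$, which lies in the initial $K$. Consider a phase that starts with $B^*\subseteq K$, in which the probe does not return a policy and the estimates of Steps 1 and 2 are accurate.

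**1. The volume shrinks by a factor $3/4$.** In the first branch of Step 4, at least half of $L$ is removed, which proves the claim.

For the second branch, (4) gives $\hat x^\top v_0\ge\alpha-2\tau\ge\alpha/2$. So the range of $\hat x^\top\theta$ over $K$ has length at least $\alpha/2$. For each section of $K$ by a level set of $\hat x$, the body $K$ contains the two cones joining this section to a maximizer and a minimizer of $\hat x^\top\theta$. By the volume formula for cones, the density of $\hat x^\top\theta$ for uniform $\theta\in K$ is at most $2d/\alpha$. The slab $b\le\hat x^\top\theta\le b+10\tau$ therefore holds at most a fraction $20d\tau/\alpha=1/4$ of the volume, and the new set holds at most $3/4$.

**2. If $\hat x^\top\theta^*>b+9\tau$, the second branch has probability at most $\xi/(2J)$.** Let $L_0=L$ and $L_j=L_{j-1}\cap C_j$. Condition on everything before $v_j$ is drawn, and suppose $\mathrm{vol}(L_{j-1})>\mathrm{vol}(K)/4$. The point $\theta=\theta^*-v_j$ is uniform on $\theta^*+(K-K)$, a set that contains $K$.

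Suppose $\theta\in L_{j-1}$. Then $\hat x^\top v_j>9\tau$, so $x_\nu^\top v_j>8\tau$. Lemma 3.1 gives $G_{\nu,v_j}(\theta)<-7\tau$. Given $v_j$, the estimate $\hat G_j$ is accurate with probability at least $1/2$, and then $\theta\notin C_j$.

Since $C_j$ is convex, it cannot then contain both $z$ and $2\theta-z$ for any $z$. It therefore misses at least half of the volume of $L_{j-1}\cap(2\theta-L_{j-1})$. This set is empty for $\theta\notin L_{j-1}$, and Fubini's theorem gives
$$\int_{\mathbb R^d}\mathrm{vol}\big(L_{j-1}\cap(2\theta-L_{j-1})\big)\,d\theta=2^{-d}\,\mathrm{vol}(L_{j-1})^2.$$
The inequality of Rogers and Shephard (1957) states that $\mathrm{vol}(K-K)\le\binom{2d}{d}\mathrm{vol}(K)\le4^d\,\mathrm{vol}(K)$. Hence the expected volume removed from $L_{j-1}$ is at least
$$\frac12\cdot\frac12\cdot\frac{2^{-d}\,\mathrm{vol}(L_{j-1})^2}{\mathrm{vol}(K-K)}\ge\frac{\mathrm{vol}(L_{j-1})}{16\cdot8^d}.$$
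Let $Y_j=\mathrm{vol}(L_j)\mathbf 1\{\mathrm{vol}(L_j)>\mathrm{vol}(K)/4\}$. We have shown that $\mathbb EY_j\le(1-8^{-d}/16)\,\mathbb EY_{j-1}$. The second branch is the event $Y_R>\mathrm{vol}(K)/4$. By Markov's inequality its probability is at most $2\exp(-8^{-d}R/16)\le\xi/(2J)$.

**3. The ball $B^*$ survives.** Suppose all $\hat G_j$ are accurate and the exceptional event of part 2 does not occur.

Each $G_{\nu,v_j}$ is $2H$-Lipschitz and vanishes at $\theta^*$. So $\hat G_j\ge-2\tau$ on $B^*$, and the first branch keeps $B^*$.

In the second branch, $\hat x^\top\theta^*\le b+9\tau$. As $\hat x$ is an average of features, $|\hat x^\top u|\le\|u\|$ for all $u$. Thus $\hat x^\top\theta\le b+10\tau$ on $B^*$, and this branch also keeps $B^*$.

**4. Conclusion.** Take a union bound over the first phase in which an estimate is inaccurate or the exceptional event occurs. With probability at least $1-\xi$ there is no such phase. On this event $B^*\subseteq K$ throughout.

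The ball $B^*$ has a fraction $(\tau/4H^2)^d>(3/4)^J$ of the initial volume, so $J$ cuts cannot occur. Some probe therefore returns a policy, and (3) shows that it is $\varepsilon$-optimal.

Each episode has at most $2T$ transitions, so the total is at most $2TJ(R+2)n_{\rm est}$. Up to logarithmic factors, $T$ is $H$, $J$ is $d$, $R$ is $8^d$, and $n_{\rm est}$ is $d^3H^6/\varepsilon^2$. ∎

### B.2 Proof of Lemma 3.3

Halfspaces have VC dimension $d+1$, so $|\mathcal H|\le(N+1)^{d+1}$. The TD errors of $\theta^*$ are independent and have mean zero, and each lies in an interval of length $2H$. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$,
$$\mathcal L(\hat\theta)\le\mathcal L(\theta^*)\le H\sqrt{2\zeta}.$$

Let $v=\hat\theta-\theta^*$. We may assume $v\ne0$ and $n_\kappa>0$. For some sign $\sigma$, the set $E=\{i:\sigma Q_v(s_i,a_i)\ge\kappa\|v\|\}$ has at least $n_\kappa/2$ elements. On every transition in $E$,
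$$\sigma(\delta_{\hat\theta}-\delta_{\theta^*})\ge\kappa\|v\|-\gamma|V_{\hat\theta}(s_i')-V_{\theta^*}(s_i')|\ge(\kappa-\gamma)\|v\|.$$
Summing over $E$ and dividing by $\sqrt{|E|}$ gives $(\kappa-\gamma)\|v\|\sqrt{n_\kappa/2}\le2H\sqrt{2\zeta}$. Finally, (1) and (2) give $\mathrm{SubOpt}(\pi_{\hat\theta})\le2H\|v\|$. ∎

### B.3 Proof of Theorem 3.5

**Upper bound.** Apply Lemma B.2 with $\kappa=\gamma+\eta$ and $\beta=\eta/3$. List each of the resulting pairs $n$ times, so that $n_{\gamma+\eta/3}(\mathcal D)\ge n$. By Lemma 3.3 with $\xi=1/3$, it suffices that $n\ge576H^4\zeta/(\eta\varepsilon)^2$. Lemma B.4(c) gives $\log M(d,\gamma+\eta)=O(d\log(2H))$, so a polynomial $n$ satisfies this condition.

**Lower bound.** Take a code of coherence $\gamma$ and size $M=M(d,\gamma)$. The actions are $a=\pm1$. For each $i\le M$, create three states with
$$\phi(s_i^+,a)=x_i,\qquad\phi(s_i^-,a)=-x_i,\qquad\phi(o_i,a)=ax_i.$$
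Draw $w\in\{1,\dots,M\}$ and $\sigma=\pm1$ uniformly. Use the MDP of Lemma 3.4 with $v=y_w$ and $s^\pm=s_w^\pm$, started at $o_w$.

A list of $N$ pairs is independent of $w$, so it contains a state with index $w$ with probability at most $N/M$. If it contains none, then $|Q_v|\le\gamma$ on all its pairs, and the data are independent of $\sigma$.

Since $Q^\pi(o_w,a)=\sigma Ha$, the suboptimalities of any policy under the two signs sum to $2H$. At most one of them is below $H$. The success probability is thus at most $1/2+N/(2M)$, which forces $N\ge M/3$.

The argument also works with a known start. Add an initial state that has its own feature coordinate and moves to $o_w$ with zero reward. This costs one dimension and a factor $\gamma$ in $\varepsilon$.

**Explicit bounds.** Use Lemma B.4(a) with $1-\gamma^2\le2/H$, and Lemma B.4(c) with $\eta=(1-\gamma)/2$. ∎

### B.4 Proof of Theorem 3.6

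Take a code of coherence $\gamma/4$ and size $M=M(d,\gamma/4)$. The actions are $1,\dots,M$. The states are finite sequences of actions, and the start state is the empty sequence $\emptyset$. Write $si$ for $s$ followed by $i$. Define weights by $c_\emptyset\equiv1$ and
$$c_{si}(i)=1,\qquad c_{si}(j)=1+\frac{c_s(i)\,x_i^\top y_j}{\gamma}\quad(j\ne i).$$
By induction, all weights lie in $[2/3,4/3]$. Let $\phi(s,i)=\frac34c_s(i)x_i$.

For each $w\le M$, define an MDP as follows.

- An action $i\ne w$ moves from $s$ to $si$ and pays $-\frac34\gamma$.
- The action $w$ moves from $s$ to $\emptyset$ and pays $\frac34(c_s(w)-\gamma)$.

All rewards lie in $[-1,1]$.

**Realizability.** Let $\theta=y_w$. Then $Q_\theta(s,w)=\frac34c_s(w)\ge\frac12$, while $|Q_\theta(s,i)|\le\frac14$ for $i\ne w$. Thus $V_\theta(s)=\frac34c_s(w)$, and the gap is at least $1/4$. For $i\ne w$,
$$-\tfrac34\gamma+\gamma V_\theta(si)=\tfrac34c_s(i)\,x_i^\top y_w=Q_\theta(s,i).$$
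For the action $w$,
$$\tfrac34(c_s(w)-\gamma)+\gamma V_\theta(\emptyset)=Q_\theta(s,w).$$
So $Q_\theta$ is a bounded solution of the Bellman optimality equation, and $Q^*=Q_\theta$.

**A good policy identifies $w$.** Suppose $\pi(w\mid\emptyset)\le1/2$. Let $p_t=\Pr_\pi(a_t\ne w)$ and $Z=\sum_t\gamma^tp_t$. The action $w$ always leads to $\emptyset$, so $p_0\ge1/2$ and $p_{t+1}\ge(1-p_t)/2$. Summing gives $Z\ge(H-\gamma Z)/2$, hence $Z\ge H/3$. By (1), $\mathrm{SubOpt}(\pi)\ge H/12$.

**Finding $w$ is unstructured search.** Fix the learner's randomness and answer each of its first $N$ queries $(s,i)$ with $(-\frac34\gamma,\,si)$. This run uses at most $N$ actions. Its output gives probability above $1/2$ at $\emptyset$ to at most one action. For every $w$ outside these $N+1$ actions, the run on the true MDP is identical and fails. For uniform $w$, the success probability is at most $(N+1)/M$, which proves the first inequality. The second follows from Lemma B.4(a). ∎

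### B.5 Proof of Theorem 3.7

If $\gamma>1/12$ or $d<144$, the claims follow from Theorems 3.2 and 3.5. Otherwise set
$$\bar\gamma=\max\{\gamma,d^{-1/2}\},\qquad\kappa=3\bar\gamma\le\tfrac14,\qquad m=\lceil16\kappa^2d\rceil+1.$$
Considering the two possible values of $\bar\gamma$ gives
$$\kappa^{-2m}\le d^2\kappa^{-32\kappa^2d}\le\mathrm{poly}(d)\,(2/\gamma)^{288\gamma^2d}.\tag{5}$$
The offline claim follows from Theorem 3.5 with $\eta=\kappa-\gamma\ge2d^{-1/2}$, together with Lemma B.4(d).

For the online claim, take $\tau=\bar\gamma\alpha/10$ and start with $K=\{\|\theta\|\le2H\}$. Each round has three steps.

1. Probe $K$. Stop if it returns a policy. Otherwise obtain $(\nu,v_0,W)$.
2. Let $\lambda'$ be the law of the next state after $\nu$. Estimate $v\mapsto\mathbb E_{\lambda'}V_v$, and let its maximum over $K-K$ be $W'$, attained at $v'$. If $W'>2W$, replace $\nu$ by the law of $(s',\pi_{v'}(s'))$ for $s'\sim\lambda'$, replace $(v_0,W)$ by $(v',W')$, and repeat this step.
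3. Estimate $e(\theta)=\mathbb E_\nu\delta_\theta$ by $\hat e$, and set $K\leftarrow\{\theta\in K:|\hat e(\theta)|\le\tau\}$.

Step 2 makes at most $\log_2(4H/\alpha)$ replacements. Suppose all estimates are accurate. Then Step 2 preserves (4), and $\theta^*$ is never removed.

Let $\theta,\theta'$ survive Step 3, and let $v=\theta-\theta'$. Since $W'\le2W$ at that point,
$$x_\nu^\top v=e(\theta)-e(\theta')+\gamma\,\mathbb E_{\lambda'}[V_\theta-V_{\theta'}]\le4\tau+\gamma(2W+\tau)\le\tfrac52\bar\gamma W\le\kappa\,x_\nu^\top v_0.$$
The same bound holds for $-v$.

Using the final triple of round $k$, define $x_k=x_\nu/(x_\nu^\top v_0)$ and $y_k=v_0$. Then $x_k^\top y_k=1$. The sets $K$ are nested, so $|x_j^\top y_k|\le\kappa$ for $j<k$. Also $\|y_k\|\le4H$, and $x_k$ has dual norm at most $2/\alpha$. By Lemma B.3, the number of completed rounds is at most
$$n_0=m\kappa^{-2m}\log_2\frac{64dH^2}{\alpha^2\kappa^2}.$$
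Allow $\lfloor n_0\rfloor+1$ rounds, and choose $\xi'$ so that all estimates are accurate with probability at least $2/3$. On this event a probe returns a policy, which is $\varepsilon$-optimal by (3). Each round uses polynomially many transitions, so (5) completes the proof. ∎

### B.6 Technical Lemmas

**Lemma B.1 (Uniform Estimation).** *Let $F$ be a random function on $\mathbb R^d$ that is $2H$-Lipschitz and satisfies $|F(0)|\le H$, and let $\tau\le1$. With probability at least $1-\xi'$, the average of $n_{\rm est}$ independent copies is within $\tau$ of $\mathbb EF$ on $\{\|\theta\|\le4H\}$.*

*Proof.* On this ball $|F|\le9H^2$. The ball has a $\tau/(8H)$-net of size at most $(1+64H^2/\tau)^d$. Hoeffding's inequality and a union bound give error at most $\tau/2$ on the net. The Lipschitz property adds at most $\tau/2$. ∎

**Lemma B.2 (Peak Designs).** *Let $0<2\beta<\kappa<1$. For every feature map there is a set $X$ of at most $2dM(d,\kappa)\log(3/\beta)+1$ pairs such that $\max_X|Q_v|\ge(\kappa-2\beta)\|v\|$ for all $v$.*

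*Proof.* Take a $\beta$-net of the sphere $\|v\|=1$ with at most $(3/\beta)^d$ points. For each net point $v$, choose a pair $z_v$ with $|Q_v(z_v)|\ge1-\beta$. Say that $v$ *covers* $u$ if $|Q_u(z_v)|>\kappa(1-\beta)$. Every point covers itself.

Let $U$ be a nonempty subset of the net, and let $\Delta$ be the largest number of points of $U$ covered by one point of $U$. Join two distinct points of $U$ if either covers the other. The average degree is at most $2(\Delta-1)$, so Turán's theorem gives an independent set of size at least $|U|/(2\Delta)$. On this set, the pairs $(\phi(z_v)/Q_v(z_v),\,v)$ form a code of coherence $\kappa$. Hence $\Delta\ge|U|/(2M(d,\kappa))$.

Greedy selection therefore covers the net within the stated number of steps. Let $X$ consist of the selected pairs $z_v$. Every unit vector is within $\beta$ of the net, so its maximum over $X$ is at least $\kappa(1-\beta)-\beta\ge\kappa-2\beta$. ∎

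**Lemma B.3 (Triangular Codes).** *Let $\kappa\le1/4$ and $m=\lceil16\kappa^2d\rceil+1$. Let $(x_k,y_k)_{k\le n}$ satisfy $x_k^\top y_k=1$ and $|x_j^\top y_k|\le\kappa$ for $j<k$. Suppose that, for some norm on $\mathbb R^d$, each $y_k$ has norm at most $B_1$ and each $x_k$ has dual norm at most $B_2$. Then*
$$n\le m\kappa^{-2m}\log_2(dB_1^2B_2^2/\kappa^2).$$

*Proof.* By John's theorem, we can change coordinates so that $\|y_k\|_2\le1$ and $\|x_k\|_2\le\sqrt dB_1B_2$, keeping all products $x_j^\top y_k$. Let $z_k=x_k^{\otimes m}$ and $u_k=y_k^{\otimes m}$. They lie in the space of symmetric tensors, whose dimension is
$$D=\binom{d+m-1}{m}\le\big(e(1+d/m)\big)^m\le\Big(\frac{e}{8\kappa^2}\Big)^m\le\frac{\kappa^{-2m}}8.$$
The last step uses $m\ge2$.

On this space, put $\Sigma_1=\kappa^{2m}I$ and
$$\Sigma_{k+1}=\Big(1-\frac1{2D}\Big)\Sigma_k+\frac1{2D}z_kz_k^\top.$$
Each $\Sigma_k$ is a convex combination of $\Sigma_1$ and the matrices $z_jz_j^\top$ with $j<k$. So $u_k^\top\Sigma_ku_k\le\kappa^{2m}$. Since $z_k^\top u_k=1$, Cauchy–Schwarz gives $z_k^\top\Sigma_k^{-1}z_k\ge8D$. Therefore
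$$\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\ge\Big(1-\frac1{2D}\Big)^D(1+4)>2.$$
Also $\Sigma_{n+1}\preceq(dB_1^2B_2^2)^mI$, because $B_1B_2\ge1$. Hence $2^n\le(dB_1^2B_2^2/\kappa^2)^{mD}$. ∎

**Lemma B.4 (Code Sizes).** *For $\kappa\in(0,1)$:*

*(a) $M(d,\kappa)\ge(1-\kappa^2)^{-(d-1)/2}$.*

*(b) $M(d,\kappa)\ge(\sqrt d/2)^{\kappa\sqrt d/2}$ for $d\ge4$.*

*(c) $M(d,\kappa)\le(C/(1-\kappa))^{d/2}$.*

*(d) $M(d,\kappa)\le m\kappa^{-2m}\log_2(d/\kappa^2)$ for $\kappa\le1/4$, with $m$ as in Lemma B.3.*

*Proof.* (a) This is the classical volume bound. Assume $d\ge2$, and take a maximal set of Euclidean unit vectors $x_i=y_i$ with $|x_i^\top x_j|\le\kappa$. The sets $\{u:|u^\top x_i|>\kappa\}$ cover the sphere. For uniform $u$, the variable $(u^\top x_i)^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Each set therefore has measure at most $(1-\kappa^2)^{(d-1)/2}$.

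(b) This is the Reed–Solomon construction. Take a prime $q\in[\sqrt d/2,\sqrt d]$. For each polynomial over $\mathbb F_q$ of degree at most $k=\lfloor\kappa q\rfloor$, take the indicator of its graph in $\mathbb R^{q^2}$, divided by $\sqrt q$. These $q^{k+1}$ unit vectors have pairwise inner products in $[0,k/q]$.

For (c) and (d) we may assume that the $x_i$ span $\mathbb R^d$, since both bounds increase with $d$.

(c) Let $A=\mathrm{conv}\{\pm x_i\}$. Each $y_j$ lies in the polar body $A^\circ$. Milman's theorem (Pisier, 1989, Chapter 7) states that every symmetric convex body has an invertible linear image such that both this image and its polar are covered by $e^{C_0d}$ Euclidean unit balls, where $C_0$ is absolute. Apply this linear map to the $x_i$ and its inverse transpose to the $y_i$.

The points $x_i+y_i$ now lie in $e^{2C_0d}$ balls of radius $2$. For $i\ne j$,
$$\|(x_i+y_i)-(x_j+y_j)\|_2^2\ge4(x_i-x_j)^\top(y_i-y_j)\ge8(1-\kappa).$$
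Comparing volumes, each ball contains at most $(1+\sqrt{2/(1-\kappa)})^d$ of these points, which proves (c).

(d) Apply Lemma B.3 with the norm $v\mapsto\max_i|x_i^\top v|$ and $B_1=B_2=1$. ∎
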